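# Limits of Loss Design and Retraining for Uncertain Decision Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

When one probability model serves several distributions of decision thresholds, the training objective determines which of them bears the approximation error. Sharma's envelope loss minimizes a worst-case regret multiplier, which leaves open how good the fitted model is and whether another objective could do better. We answer both questions by comparing worst-family regret with the smallest value available in the model class. With one training run, the best possible ratio is a fractional covering number $\kappa$ of the threshold densities. The envelope loss attains it as its floor vanishes, and no objective, sample size, or post-processing improves it. With $T$ adaptive runs, the ratio falls to at most $(T!\kappa)^{1/T}$. For $K$ laws that each have a private region of thresholds, $\kappa=K$ and this bound is sharp within an additive $(T+1)/2$. If an attainable regret level is supplied, their optimal ratio is exactly $r$ when $K=\binom{r+T-1}{T}$. For fixed $T$, allowing any constant failure probability gains at most logarithmic factors. These are worst-case statements about learners that reach the model class through optimization.

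## 1. Introduction

A restricted model usually cannot be accurate at every decision threshold. Fitting it requires a compromise among its users. Suppose that some model in the class has small regret under each of $K$ threshold laws. How close to that model can training come?

Sharma [1] designs a proper loss for such a family by weighting thresholds according to the upper envelope of the densities. This minimizes the multiplier from surrogate regret to decision regret under a weight budget. That paper distinguishes the multiplier from the quality of the fitted model, and its experiments show no uniform advantage. One might therefore hope for a better guarantee from an improper loss, a minimax objective, or an objective learned from the data. The obstacle is that regret subtracts a different unknown Bayes risk for each law.

We show that every one of these alternatives has a worst-case ratio at least as large as that of the zero-floor envelope. An improvement requires another training run, and we determine how much each run is worth. For $K$ laws with disjoint supports, the optimal ratios after one, two, and three runs are

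$$
K,\qquad \sqrt{2K}+O(1),\qquad \sqrt[3]{6K}+O(1).
$$

The procedure first fits the envelope loss. Run $j$ then maximizes the sum, over laws, of the $j$th power of the improvement on earlier fits.

The main result is a matching lower bound built from Pascal's triangle. It uses only $T+1$ models and applies to arbitrary objectives and arbitrary final predictors. A second construction shows that the exponent $1/T$ persists when the learner needs to succeed only with small constant probability.

## 2. Setting and relation to existing work

Let $X\in[0,1]$, $Y\in\{0,1\}$, and $\eta(x)=\Pr(Y=1\mid X=x)$. Our upper bounds hold on any feature space, and our lower bounds use finitely supported laws. As in [1], fix bounded threshold densities $f_1,\ldots,f_K$ on $(0,1)$, and put $F=\max_k f_k$. The cost curve of a predictor $q$ with values in $[0,1]$ is

$$
M_q(t)=t\Pr\{Y=0,\ q(X)\ge t\}+(1-t)\Pr\{Y=1,\ q(X)<t\}.
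$$

It satisfies $M_q\ge M_\eta$, and $\int wM_q$ is the risk of the proper loss with weight $w\ge0$ [2, 3]. For bounded $v\ge0$, write $\|v\|=\max_k\int f_kv$. The worst-family regret of [1] is

$$
\mathcal R(q)=\|M_q-M_\eta\|=\max_k\mathbb E\,D_{f_k}(\eta(X),q(X)),
\qquad
D_f(\eta,q)=\int_{\min(\eta,q)}^{\max(\eta,q)}|t-\eta|f(t)\,dt.
$$

For a finite model class $\mathcal H$, let $\mathrm{OPT}=\min_{q\in\mathcal H}\mathcal R(q)$.

**Training runs.** A learner receives an i.i.d. sample and accesses $\mathcal H$ only through *runs*. In a run it submits any real-valued objective on predictors and receives a minimizer over $\mathcal H$. Ties follow a fixed linear order. The objective may depend on the sample, on random bits, and on the predictors already returned. After $T$ runs, the learner outputs any predictor $\widehat q$, which need not belong to $\mathcal H$.

Let $\rho_T$ be the infimum of the numbers $\rho\ge0$ with the following property. For every $\epsilon,\delta>0$ and every bound on $|\mathcal H|$, some $T$-run learner with a finite sample size satisfies

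$$
\Pr\{\mathcal R(\widehat q)\le\rho\,\mathrm{OPT}+\epsilon\}\ge1-\delta
$$

for all data laws and all classes within the bound. Define $\rho_T^\circ$ in the same way when the learner is also given a number $\tau\ge\mathrm{OPT}$ and must achieve $\rho\tau+\epsilon$. Clearly $\rho_T^\circ\le\rho_T$. Neither quantity depends on a normalization of the loss.

**The covering number.** For measurable $0\le g\le F$, set

$$
\Lambda(g)=\min\Big\{\sum_k\lambda_k:\ \lambda\ge0,\ g\le\sum_k\lambda_kf_k\ \text{a.e.}\Big\},
\qquad \kappa=\Lambda(F).
$$

Then $1\le\int F\le\kappa\le K$, and $\int gv\le\Lambda(g)\|v\|$ for $v\ge0$. Call the family *separated* if each $f_k$ is positive on a set of positive measure where all the other densities vanish. A separated family has $\kappa=K$.

**Prior work and scope of the contribution.** Minimizing the sum of $K$ regrets gives the elementary ratio $K$. At the other extreme, one can fit a separate model for every law. In the setting of distribution shift, Agarwal and Zhang [4] subtract each distribution's smallest in-class risk before taking a maximum. Zhang et al. [5] maintain one auxiliary model per distribution, and mention a shared reference model, as used by Xie et al. [6], as a cheaper alternative. Omniprediction [7] gives ratio one with additional optimization: Gibbs and Tibshirani [8] fit one model per grid threshold and combine the fits. Büsing et al. [9] study multicriteria approximation relative to a given reference point. Oracle lower bounds are known for linear packing and covering [10] and for online learning [11].

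To our knowledge, these works do not determine the ratio available from a prescribed number of runs, and that tradeoff is our contribution. Combining fitted models is an established step, as is hiding the Bayes risk with random signs [12]. The rounding argument in Section 6 borrows from Beimel, Nissim, and Stemmer [13] the idea of selecting a scale before selecting a point.

## 3. Retraining from the envelope loss

Let $\widehat M_q$ be the empirical cost curve. For $a\ge0$ and bounded $v\ge0$, define

$$
J_a(v)=\sup_{0\le g\le F}\Big\{\int gv-a\Lambda(g)\Big\},
$$

and put

$$
\Psi_1=J_0,\qquad
\Psi_j(v)=j(j-1)\int_0^\infty a^{j-2}J_a(v)\,da\quad(j\ge2).
\tag{1}
$$

The runs are

$$
q_1\in\arg\min_{q\in\mathcal H}\int F\widehat M_q,
\qquad
q_j\in\arg\max_{q\in\mathcal H}\Psi_j\Big(\big(\min_{i<j}\widehat M_{q_i}-\widehat M_q\big)_+\Big).
\tag{2}
$$

The first objective is the envelope loss with zero floor, up to scale. For disjoint supports, $J_a(v)=\sum_k(\int f_kv-a)_+$ and $\Psi_j(v)=\sum_k(\int f_kv)^j$.

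**Theorem 1 (Attainable ratios).** *For every family and every $T\ge1$,*

$$
\rho_T\le(T!\kappa)^{1/T}.
$$

*Moreover, $\rho_T^\circ\le r$ for every positive integer $r$ with $\kappa\le\binom{r+T-1}{T}$.*

*Proof.* We use three properties of $J_a$, for bounded nonnegative $v,v',x$:

$$
J_a(v)\ge(\|v\|-a)_+,\qquad
J_a(v+v')\ge J_a(v)+J_a(v'),\qquad
J_a((v-x)_+)\ge J_{a+\|x\|}(v).
\tag{3}
$$

The first follows by taking $g=0$ or $g=f_k$. For the second, combine two candidates $g,g'$ into $\max(g,g')$, whose covering cost is at most $\Lambda(g)+\Lambda(g')$. The third follows from $\int gx\le\Lambda(g)\|x\|$. Also, $J_a(v)$ is nonincreasing in $a$ and vanishes for $a\ge\|v\|$.

An empirical distribution function based on $n$ observations has uniform error above $\zeta$ with probability at most $2e^{-2n\zeta^2}$ [14]. Applying this to the two probabilities in each cost curve gives $\sup_{q,t}|\widehat M_q(t)-M_q(t)|\le\zeta$, except with probability $4|\mathcal H|e^{-2n\zeta^2}$. Work on this event, and set

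$$
x_q=\widehat M_q-M_\eta+\zeta,\qquad v_j=\min_{i\le j}x_{q_i}.
$$

Then $x_q\ge M_q-M_\eta\ge0$. If $x^*$ is the curve $x_q$ of an optimal model, then $\|x^*\|\le\bar\tau:=\mathrm{OPT}+2\zeta$. The first run gives

$$
\Psi_1(v_1)=\int Fx_{q_1}\le\int Fx^*\le\kappa\bar\tau.
\tag{4}
$$

Run $j\ge2$ maximizes $\Psi_j((v_{j-1}-x_q)_+)$. Since $v_{j-1}=v_j+(v_{j-1}-x_{q_j})_+$, superadditivity yields

$$
\Psi_j(v_j)\le\Psi_j(v_{j-1})-\Psi_j((v_{j-1}-x^*)_+).
\tag{5}
$$

By (3), the right side is at most

$$
j(j-1)\int_0^\infty a^{j-2}\big[J_a(v_{j-1})-J_{a+\bar\tau}(v_{j-1})\big]\,da
\le j\bar\tau\,\Psi_{j-1}(v_{j-1}).
$$

For $j=2$, the last step uses $\int_0^{\bar\tau}J_a\,da\le\bar\tau J_0$. For $j\ge3$, shift the second integral and use $a^{j-2}-(a-\bar\tau)_+^{j-2}\le(j-2)\bar\tau a^{j-3}$. The first inequality in (3) now gives

$$
\|v_T\|^T\le\Psi_T(v_T)\le T!\kappa\bar\tau^T.
$$

If $\tau$ is supplied, put $\bar\tau=\tau+2\zeta$ and replace (1), for $j\ge2$, by

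$$
\Psi_j(v)=\sum_{l\ge0}\binom{l+j-2}{j-2}J_{l\bar\tau}(v).
$$

Inequalities (4) and (5) still hold. By (3) and Pascal's identity, the right side of (5) is at most $\Psi_{j-1}(v_{j-1})$. Hence $\Psi_T(v_T)\le\kappa\bar\tau$. If $T\ge2$ and $\|v_T\|>r\bar\tau$, then

$$
\Psi_T(v_T)>\bar\tau\sum_{l=0}^r\binom{l+T-2}{T-2}(r-l)=\bar\tau\binom{r+T-1}{T},
$$

a contradiction. Thus $\|v_T\|\le r\bar\tau$. For $T=1$ this follows directly from (4).

It remains to combine the fits. Round each $q_j$ down to a multiple of $1/G$, obtaining $q_j'$, and let $\bar q=\mathbb E[Y\mid q_1',\ldots,q_T']$. Thresholding $\bar q$ is optimal among actions based on these values, so $M_{\bar q}\le\min_jM_{q_j'}$. Rounding changes $M_{q_j}(t)$ by at most $\Pr\{q_j'<t\le q_j\}$. Therefore

$$
\mathcal R(\bar q)\le\|v_T\|+T\|F\|_\infty/G.
$$

Let $\widehat q$ estimate $\bar q$ by cell frequencies on a fresh sample. We have $M_{\widehat q}-M_{\bar q}\le\mathbb E_X|\widehat q-\bar q|$. There are at most $(G+1)^T$ cells, so this error tends to zero in probability, uniformly over data laws. Taking $G$ and both sample sizes large, with $\zeta$ small, proves the claims. ∎

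**The floor and the final model.** With floor $m$ and extra mass $B$, the weight in [1] is $w_*=\max(m,F/c_*)$, where $\int(F/c_*-m)_+=B$. Thus $c_*\le K/B$ and $F\le c_*w_*\le F+c_*m$. Since $\int(M_q-M_\eta)\le1/2$, its population minimizer over $\mathcal H$ has regret at most $\kappa\,\mathrm{OPT}+Km/(2B)$.

If the output must belong to $\mathcal H$, one more run can minimize $\|(\widehat M_q-\min_j\widehat M_{q_j})_+\|$. The minimum is at most $\|x^*\|$, and $x_q\le v_T+(x_q-v_T)_+$. The ratio therefore increases by at most one.

## 4. From learning to a ranking game

Call $t\in(0,1)$ *regular* if it is a Lebesgue point of every $f_k$ and $F(t)>0$. The *load* of a list of regular points $t_1,\ldots,t_N$, with repetitions allowed, is

$$
\Gamma=\max_k\sum_{i=1}^N\frac{f_k(t_i)}{F(t_i)}.
$$

A separated family has a list of length $K$ and load one.

Write $[N]=\{1,\ldots,N\}$ and $\mathbb N=\{0,1,\ldots\}$, and let $\mathbf 1$ be the all-ones vector. An *instance* is a finite nonempty set $V\subset\mathbb N^N$ together with a coordinatewise upper bound $\beta\in\mathbb N^N$. It has *slack* $s$ if some $y^*\in V$ satisfies $y^*\ge\beta-s\mathbf 1$.

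A *strategy* deterministically and adaptively submits $T$ linear orders on $\mathbb N^N$, without seeing the instance. After each order it receives the best element $y^j$ of $V$. It *misses by $r$* if some coordinate $i$ satisfies $\max_jy_i^j\le\beta_i-r$. An empty maximum is zero.

**Proposition 2 (Reduction).** *Fix a list of length $N$ and load $\Gamma$, and positive integers $r,s$. Suppose a random instance takes finitely many values, always has slack $s$, and makes every $T$-query strategy miss by $r$ with probability at least $p$. Let $0\le\rho<r/(s\Gamma)$ and $p'<p$.*

*There are $\tau,\epsilon>0$ such that every $T$-run learner, of any sample size, has*

$$
\Pr\{\mathcal R(\widehat q)>\rho\tau+\epsilon\}\ge p'
$$

*on some problem with $\mathrm{OPT}\le\tau$ and $|\mathcal H|\le\max|V|$.*

*Proof.* Let $Z\ge1$ bound all entries of all possible $\beta$. For a large integer $L$, use feature points indexed by $(i,z,\xi)\in[N]\times[Z]\times[L]$, with masses $c/(LF(t_i))$. The normalizing constant $c$ does not depend on $L$, and every mass is at most $1/L$. Give the points independent uniform signs $\sigma$, and define

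$$
q_y(i,z,\xi)=
\begin{cases}
t_i+h\sigma(i,z,\xi),&z\le y_i,\\
t_i,&z>y_i.
\end{cases}
$$

The problem associated with $(V,\beta)$ has $\eta=q_\beta$ and $\mathcal H=\{q_y:y\in V\}$.

Choose $\gamma>0$ with $r-2\gamma>\rho(s\Gamma+\gamma)+\gamma$, and put $\theta=ch^2/2$. Lebesgue differentiation gives, for both signs,

$$
D_{f_k}(t_i\pm h,t_i)=\tfrac12f_k(t_i)h^2+o(h^2).
$$

We may therefore fix a small $h$, independently of $L$, so that all predictions lie in $(0,1)$ and two bounds hold for all signs. First, $\mathrm{OPT}\le\tau:=\theta(s\Gamma+\gamma)$. Second, predicting $t_i$ on $r$ of the levels $z\le\beta_i$ contributes at least $\theta(r-\gamma)$ to the regret of any law with $f_k(t_i)=F(t_i)$. Set $\epsilon=\theta\gamma$.

Fix a learner with sample size $n$. Consider an auxiliary experiment in which labels are drawn using $q_{Z\mathbf 1}$ in place of $q_\beta$. The signs, sample, and random bits are then independent of the instance. Once they are fixed, the learner is a strategy: its objectives order the vectors $y\le Z\mathbf 1$ through $q_y$, and we extend these orders arbitrarily. Its answers miss by $r$ with probability at least $p$.

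To compare the two experiments, condition on the instance, on $n$ distinct sample features, and on all signs with $z\le\beta_i$. This determines $\mathcal H$. In both experiments the labels are independent. They have the same means at points with $z\le\beta_i$, and mean $t_i$ at the remaining points. The answers thus have the same conditional law. Repeated features have probability at most $n^2/L$, so the actual answers miss by $r$ with probability at least $p-n^2/L$.

Finally, fix an instance and a sequence in $V^T$ that misses by $r$ at coordinate $i$. Feed the corresponding predictors to the learner, whether or not they are the true answers. None depends on the signs at the levels $\beta_i-r<z\le\beta_i$ of coordinate $i$. Given everything the learner has received, the signs at unsampled points of these levels are independent and uniform.

Choose $k$ with $f_k(t_i)=F(t_i)$. By properness, $\frac12\sum_\pm D_{f_k}(t_i\pm h,u)$ is minimized at $u=t_i$. The regret contributed by those unsampled points therefore has conditional mean at least $\theta(r-\gamma)-n/L$. Its conditional variance is at most $1/L$. By Chebyshev's inequality and a union bound over the finitely many sequences, with probability $1-o(1)$ as $L\to\infty$, every such sequence produces

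$$
\mathcal R(\widehat q)\ge\theta(r-2\gamma)>\rho\tau+\epsilon.
$$

For large $L$ the failure probability is at least $p'$. Some fixed instance and fixed signs attain this probability. ∎

## 5. A sharp lower bound

**Theorem 3 (Binomial obstruction).** *Let $r$ be a positive integer. If the family has a list of regular points of length $N\ge\binom{r+T-1}{T}$ and load $\Gamma$, then*

$$
\rho_T^\circ\ge r/\Gamma.
$$

*This holds already for classes of at most $T+1$ models.*

*Proof.* Discard points so that $N=\binom{r+T-1}{T}$. For $v\in[r]$, define

$$
p_0(r)=1,\qquad p_0(v)=0\quad(v<r),\qquad p_j(v)=\sum_{u=v}^rp_{j-1}(u).
$$

Induction gives $p_j(v)=\binom{r-v+j-1}{j-1}$ for $j\ge1$, and hence $n_j:=\sum_vp_j(v)=\binom{r+j-1}{j}$. A *$j$-pattern* is a vector with $n_j$ coordinates in which each value $v$ occurs $p_j(v)$ times. With $p_j(r+1)=0$, we have

$$
p_j(1)=n_{j-1},\qquad p_j(v)=p_j(v+1)+p_{j-1}(v).
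\tag{6}
$$

These identities give a replacement rule. In a $j$-pattern, replace the entries equal to one by any $(j-1)$-pattern, and decrease every other entry by one. The result is again a $j$-pattern.

Fix a strategy. Before query $j$, we maintain a set of coordinates $S_j$ and a set of vectors $U_j$. The vectors of $U_j$ have prescribed values outside $S_j$ and an arbitrary $(T-j+1)$-pattern on $S_j$. Initially $S_1=[N]$ and $U_1$ contains all $T$-patterns.

Let $z^j$ be the best element of $U_j$ in the $j$th order. Answer with the best of $z^1,\ldots,z^j$ in that order, and put

$$
S_{j+1}=\{i\in S_j:z_i^j=1\}.
$$

Let $U_{j+1}$ consist of the vectors that equal $z^j$ outside $S_j$, equal $z^j-\mathbf 1$ on $S_j\setminus S_{j+1}$, and form any $(T-j)$-pattern on $S_{j+1}$. By (6), $U_{j+1}$ is a nonempty subset of $U_j$.

At the end, $S_{T+1}=\{i_*\}$ and $U_{T+1}=\{y^*\}$, with $y^*_{i_*}=r$. Take

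$$
V=\{z^1,\ldots,z^T,y^*\},\qquad \beta=y^*+\mathbf 1.
$$

Every answer was correct for $V$, because $z^{j+1},\ldots,z^T,y^*$ all belong to $U_j$. Since $y^*\in U_{j+1}$, we also have $z^j\le\beta$. This is therefore an instance of slack one. All the $z^j$ equal one at $i_*$, whereas $\beta_{i_*}=r+1$. The strategy misses by $r$.

Only finitely many instances can arise from this construction. Under the uniform distribution on them, every strategy misses by $r$ with probability at least a fixed $p>0$. Apply Proposition 2. ∎

**Theorem 4 (Optimal ratios).**

*(a) For every family, $\rho_1^\circ=\rho_1=\kappa$.*

*(b) For a separated family, let $r$ be the largest integer with $\binom{r+T-1}{T}\le K$. Then $r\le\rho_T^\circ\le r+1$, and*

$$
\boxed{\quad K=\binom{r+T-1}{T}\quad\Longrightarrow\quad\rho_T^\circ=r.\quad}
$$

*Without a supplied regret level,*

$$
(T!K)^{1/T}-\frac{T+1}{2}\le\rho_T\le(T!K)^{1/T}.
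$$

*(c) For every family,*

$$
\rho_T\ge\frac{(T!\kappa)^{1/T}-(T+1)/2}{4+\ln K}.
$$

*Proof.* The upper bounds come from Theorem 1.

For (a), fix $0<\kappa'<\kappa$. Every $\lambda\ge0$ with $\sum_k\lambda_k\le\kappa'$ violates $\sum_k\lambda_kf_k(t)\ge F(t)$ at some regular point. A violation is an open condition on $\lambda$. By compactness, finitely many regular points $t_i$ exclude all such $\lambda$. Linear programming duality then gives $u_i\ge0$ with

$$
\sum_iu_i>\kappa',\qquad \sum_iu_i\frac{f_k(t_i)}{F(t_i)}\le1\quad\text{for all }k.
$$

Decrease the $u_i$ slightly to rationals with a common denominator $d$, and list each $t_i$ exactly $du_i$ times. The list satisfies $N/\Gamma>\kappa'$. Theorem 3 with $T=1$ and $r=N$ proves (a).

For (b), apply Theorem 3 to a list of length $K$ and load one. For any $N\ge1$, the largest $r$ with $\binom{r+T-1}{T}\le N$ satisfies

$$
T!N<(r+1)\cdots(r+T)\le\Big(r+\frac{T+1}{2}\Big)^T.
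\tag{7}
$$

Taking $N=K$ gives the remaining bound.

For (c), put $N=\lceil\kappa\rceil$ and use the list from (a) with $\kappa'=N/2<\kappa$. Draw $N$ of its entries independently and uniformly. For each $k$, the sum defining the new load has mean at most two and independent summands in $[0,1]$. The inequality $e^x\le1+(e-1)x$ on $[0,1]$ gives $\mathbb Ee^\Gamma\le Ke^{2(e-1)}$. Some list therefore has $\Gamma\le4+\ln K$. Apply Theorem 3 and (7). ∎

**A closed-form example.** Let $g_0,\ldots,g_K$ be bounded densities with disjoint supports, and set $f_k=(1-\alpha)g_0+\alpha g_k$ for $0<\alpha<1$. At unit mass and zero floor, the envelope multiplier is $\int F=1+(K-1)\alpha$, which can be arbitrarily close to one. The family is nevertheless separated. For $K=5050=\binom{101}{2}$ and every $\alpha$,

$$
\rho_1=5050,\qquad \rho_2^\circ=100,\qquad 100\le\rho_2<100.5.
$$

A nearly perfect multiplier is thus compatible with the largest possible one-run ratio.

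**The cost of a constant ratio.** Fix an integer $r\ge2$ and a separated family. A ratio below $r$ requires $\binom{r+T-1}{r-1}>K$. With a supplied regret level, ratio $r$ is attained once $\binom{r+T-1}{r-1}\ge K$. The transition occurs at $T\sim((r-1)!K)^{1/(r-1)}$, so every constant ratio requires polynomially many runs.

## 6. Randomization and limits

The failure probability in Theorem 3 is independent of the sample size, but it may be very small. We now force failure with probability close to one. The first step shows that a monotone ranking usually accepts a large loss in one random coordinate in exchange for small gains in the others. Let $e_k$ denote the $k$th coordinate vector.

**Proposition 5 (Sacrificing one coordinate).** *Let $d\ge2$ and $b\ge1$ be integers, and let $G$ be a coordinatewise nondecreasing map from $\mathbb Z^d$ to a linearly ordered set. For independent uniform $a\in[d]^d$ and $k\in[d]$,*

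$$
\Pr\{G(a+6\cdot\mathbf 1-be_k)<G(a)\}\le\frac{Cb\log d}{d},
$$

*where $C$ is an absolute constant.*

*Proof.* After translating $G$, we may compare $G(a+3\cdot\mathbf 1-be_k)$ with $G(a-3\cdot\mathbf 1)$. The event $a_k\le b$ has probability at most $b/d$. Outside it we need only the values of $G$ on $\{-3,\ldots,d+4\}^d$. Replace these by their ranks, which are positive integers at most $(d+8)^d$.

An interval $I$ of positive integers has a unique element divisible by the largest power of two. Call it $\operatorname{top}I$, and call the exponent $\nu(I)$. For $z\in\{0,\ldots,d+1\}^d$ and $l=1,2,3$, put

$$
I_l(z)=[G(z-l\mathbf 1),G(z+l\mathbf 1)],
\qquad
\mu(z)=\operatorname{top}\big[\nu(I_1(z))+1,\ \nu(I_3(z))+1\big]-1.
$$

Call the multiples of $2^{\mu(z)}$ *marks*. Since $\nu(I_1(z))\le\mu(z)\le\nu(I_3(z))$, the interval $I_3(z)$ contains a mark and $I_1(z)$ contains at most one. Let $g^-(z)$ be the largest mark not exceeding $G(z)$. Set $g(z)=g^-(z)$ if this mark lies in $I_3(z)$, and otherwise let $g(z)$ be the next mark. In both cases $g(z)\in I_3(z)$.

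We claim that $g$ changes $O(\log d)$ times along any path

$$
z^i=z^0+e_1+\cdots+e_i,\qquad 0\le i\le d,\quad z^0\in\{0,\ldots,d\}^d.
$$

For each $l$, the intervals $I_l(z^i)$ contain $G(z^0)$ and have nondecreasing endpoints. Splitting them at $G(z^0)$ shows that $\nu(I_l(z^i))$ is the maximum of a nonincreasing and a nondecreasing sequence. The path thus splits into at most three stretches on which both endpoints of the interval defining $\mu$ are monotone.

These defining intervals all contain $\nu(I_2(z^0))+1$, because $I_1(z^i)\subset I_2(z^0)\subset I_3(z^i)$. Split them at this common point. On a stretch, each half forms a nested sequence, and each change of its top strictly changes its exponent in a fixed direction. The endpoints are $O(d\log d)$, so each top changes $O(\log d)$ times. The two tops determine $\mu$, which therefore also changes $O(\log d)$ times.

On a stretch where $\mu$ is constant, all values $G(z^i)$ lie in the interval $I_1$ of its first point. Hence $g^-$ changes at most once. While $g^-$ is fixed, the test $g^-\ge G(z^i-3\cdot\mathbf 1)$ changes at most once. This proves the claim.

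Every edge $\{z-e_k,z\}$ with $z\in[d]^d$ occurs on one of these $(d+1)^d\le e\,d^d$ paths. Thus $g$ changes across an $O(\log d/d)$ fraction of these $d^{d+1}$ edges. Each edge lies on at most $b$ of the segments from $a$ to $a-be_k$. Except with probability $O(b\log d/d)$, we have $a_k>b$ and

$$
G(a-3\cdot\mathbf 1)\le g(a)=g(a-be_k)\le G(a+3\cdot\mathbf 1-be_k).\qquad∎
$$

**Theorem 6 (Small success probability).** *Fix $T\ge1$ and $\delta\in(0,1)$. There is $c>0$ such that, for every separated family with $K$ sufficiently large, there exist $\epsilon>0$ and a bound on $|\mathcal H|$ with the following property. Every $T$-run learner, of any sample size, satisfies*

$$
\Pr\left\{\mathcal R(\widehat q)\le\frac{cK^{1/T}}{(\log K)^{(T+1)/2}}\,\mathrm{OPT}+\epsilon\right\}\le\delta
$$

*on some problem within that bound.*

*Proof.* Fix an integer $r\ge2$, and put $\delta'=\delta/(2T)$. For $j=0,\ldots,T$, we construct a random instance in dimension $N_j$, with entries of $\beta$ at most $b_j$ and slack $6j$. Every $j$-query strategy will miss by $r$ with probability at least $1-j\delta'$. For $j=0$, take $N_0=1$, $V=\{r\}$, and $\beta=b_0=r$.

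For the induction step, let $d=d_j\ge2$ be the least integer with $C(b_{j-1}+6)\log d/d\le\delta'$. Draw independent copies $(V_i,\beta^i)$, $i\in[d]$, of the preceding instance. Independently draw uniform $a\in[d]^d$ and $k\in[d]$. For $U\subset\mathbb N^{N_{j-1}}$ and $l\in\mathbb Z$, write

$$
U[l]=\{y\in\mathbb N^{N_{j-1}}:y\le(u+l\mathbf 1)_+\text{ for some }u\in U\}.
$$

Place each factor below in its own block of coordinates, and define

$$
S(a)=\prod_iV_i[a_i],\qquad
P=\{0\}[a_k]\times\prod_{i\ne k}V_i[a_i+6],\qquad
V=S(a)\cup P.
$$

Let $\beta$ equal $\beta^k+a_k\mathbf 1$ in block $k$, and $\beta^i+(a_i+6)\mathbf 1$ in every other block $i$. It bounds $V$. Shifting the slack witnesses of the $V_i$ by $a_i$ gives an element of $S(a)$ that witnesses slack $6j$. We have $N_j=d_jN_{j-1}$ and may take $b_j=b_{j-1}+d_j+6$.

Consider the first order of a strategy. Given all the $V_i$, the map sending $a'\in\mathbb Z^d$ to the best element of $S(a')$ is nondecreasing, with better elements regarded as larger. Moreover,

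$$
S\big(a+6\cdot\mathbf 1-(b_{j-1}+6)e_k\big)\subset P.
$$

By Proposition 5, the first answer is the best element of $P$ with probability at least $1-\delta'$.

Now modify the game so that the first answer is always this element. Condition on $a$, $k$, and the instances with $i\ne k$. The first answer is then fixed, its block $k$ is at most $a_k\mathbf 1$, and $(V_k,\beta^k)$ retains its original law. For $v\in\mathbb N^{N_{j-1}}$, put

$$
Q(v)=P\cup\Big(\{v\}[a_k]\times\prod_{i\ne k}V_i[a_i]\Big),
\qquad\text{so that}\qquad V=\bigcup_{v\in V_k}Q(v).
$$

Each later query can be simulated by one query to $V_k$: rank $v$ by the best element of $Q(v)$, breaking ties in a fixed way. The returned $v$ determines the true answer, whose block $k$ is at most $v+a_k\mathbf 1$. By induction, the simulated strategy misses by $r$ with probability at least $1-(j-1)\delta'$. In that event the modified game also misses by $r$, in block $k$. Undoing the modification costs at most $\delta'$, which completes the induction.

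With constants depending on $T$ and $\delta$, the recursion gives $d_j,b_j=O(r\log^jr)$. Consequently

$$
N_T=O\big(r^T(\log r)^{T(T+1)/2}\big).
$$

We can take $r$ of order $K^{1/T}/(\log K)^{(T+1)/2}$ while keeping $N_T\le K$. Apply Proposition 2 with $\Gamma=1$, $s=6T$, $p=1-\delta/2$, and $p'=1-\delta$. ∎

## 7. Discussion

The envelope weight has an optimality property beyond the multiplier for which it was designed. As its floor vanishes, it attains the best worst-case ratio available to any one-run learner, for every finite family of bounded densities. Further progress comes from earlier fits, which supply information about attainable risk that the sample alone does not provide. For separated families, the binomial coefficient in Theorem 4 measures the value of that information.

The lower bounds use specially constructed classes that are accessible only through optimization. They do not rule out better ratios for a known parametric class, such as the logistic model tested in [1]. The later objectives in (2) are not sums of per-example losses, and we do not claim that they are easy to minimize. The combination step was also not optimized for sample size.

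Three quantitative questions remain. Theorem 4(c) leaves a logarithmic factor for general families when $T\ge2$ is fixed. The logarithms in Theorem 6 may be removable. Finally, when $T$ is much larger than $\log K$, our matching upper bound uses a supplied regret level.
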